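\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
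\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fc}{\mathfrak{c}}

\begin{document}

\title{An $\eps^{8/3}$ Law for Single-Input Control-Affine Systems with
Nondegenerate Singular Arcs under Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control is called singular when the maximum principle degenerates along it,
and also when it is a measure singular with respect to time. We show that small
noise connects the two notions. We consider a single-input control-affine system
in any dimension, with an additive cost and a possibly degenerate noise of
intensity $\eps$. The input is either bounded, and may then enter the diffusion
affinely, or a nondecreasing process with constant direction and price. We assume
that the noiseless problem has a unique optimal control, made of finitely many
bang and singular arcs, ending with a bang arc, and satisfying strict Kelley,
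junction and Jacobi conditions. We prove that the optimal cost equals
$J_0+J_1\eps^2-\fc\Lambda\eps^{8/3}+o(\eps^{8/3})$. Here $\Lambda\ge0$ is an
explicit sum over the times at which a singular arc is left, and $\fc>0$ is a
universal constant, the value of a one-sided spaceship problem of Bather--Chernoff
type. If there is a singular arc and the noise is nondegenerate, then $\Lambda>0$,
so the power series of the classical small noise theory does not exist. At each
exit that contributes to $\Lambda$, the rescaled corrections made by any
$o(\eps^{8/3})$-optimal controls converge to the local time of a reflected
diffusion, even when the controls are bounded.
\end{abstract}

\section{Introduction}

The word \emph{singular} has two meanings in optimal control, each with a
literature of its own.

\begin{itemize}
\item A \emph{singular stochastic control} is a process of finite variation which
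need not be absolutely continuous. The subject began with the spaceship problem of
Bather and Chernoff \cite{BC}, where its link with optimal stopping also appeared.
It was developed by Bene\v{s}, Shepp and Witsenhausen \cite{BSW}, Karatzas and
Shreve \cite{KS} and El Karoui and Karatzas \cite{EK}. For recent multidimensional
results see Dianetti and Ferrari \cite{DF} and Chen and Qian \cite{CQ}.

\item A control is \emph{singular in the classical sense} on an arc along which
the Hamiltonian does not determine it. The deterministic theory is due to Kelley
\cite{Ke}, Goh \cite{Goh} and many others; see \cite{BJ}. Stochastic second-order
necessary conditions were obtained by Tang \cite{Tang} and by Zhang and Zhang
\cite{ZZ}.
\end{itemize}

L.~Zhang \cite{LZ} placed both kinds of controls in one system and derived
necessary conditions for each of them separately, regarding the common name as an
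accident of terminology. That work suggests the question studied here. What
happens to a classical singular arc when a small noise is added, and do singular
controls of the other kind take part in the answer?

We consider the $n$-dimensional system
\begin{equation}
\left\{
\begin{array}{rcl}
\dd X_t&=&b(t,X_t)\,\dd t+g(t,X_t)\,\dd\xi_t+\eps\,\sigma(t,X_t,u_t)\,\dd W_t,\\
X_{0-}&=&x_0,\qquad 0\le t\le T,
\end{array}
\right.\label{state}
\end{equation}
with a scalar control $\xi$, and the cost $J^\eps(\xi)=\E F$, where
\begin{equation}
F=\int_0^T l(t,X_t)\,\dd t+\int_{[0,T]}k(t,X_t)\,\dd\xi_t+\Phi(X_T).\label{cost}
\end{equation}
We treat two classes of controls at once. In the regular class,
$\dd\xi_t=u_t\,\dd t$ with $0\le u_t\le M$, and $\sigma$ is affine in $u$. In the
singular class, $\xi$ is any nondecreasing process, $g$ and $k>0$ are constant,
and $\sigma$ does not contain the control. Let $V^\eps=\inf_\xi J^\eps(\xi)$.

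The behaviour of $V^\eps$ as $\eps\to0$ is the subject of the small noise theory
of Fleming \cite{Fl}. For smooth Hamiltonians, in a region where the noiseless
value function is smooth along the optimal trajectories, Fleming and Souganidis
\cite{FS} obtained a complete series
\begin{equation}
V^\eps\sim J_0+J_1\eps^2+J_2\eps^4+\cdots.\label{series}
\end{equation}
These hypotheses exclude singular arcs, which lie on a corner of the minimized
Hamiltonian. Perturbation methods have been applied to particular bang-bang and
harvesting models \cite{DHR,Lu}, and to bifurcations of optimal policies
\cite{GKW}. We know of no earlier expansion for general systems along a trajectory
which contains a singular arc and then leaves it.

Our standing hypothesis is that the noiseless problem has a unique optimal
control, with finitely many arcs, the last one bang, and that this control
satisfies strict Kelley, junction and Jacobi conditions. These are (A2)--(A3)
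below. Under this hypothesis, and for smooth data, our contributions are the
following.

\begin{itemize}
\item We prove that (\ref{series}) has to be replaced by
\begin{equation}
V^\eps=J_0+J_1\eps^2-\fc\,\eps^{8/3}
\sum_{\tau}\frac{\rho_\tau^{8/3}}{\gamma_\tau\,\omega_\tau^{2/3}}
+o(\eps^{8/3}).\label{intro}
\end{equation}
The sum runs over the times at which a singular arc is left. The numbers $J_1$,
$\rho_\tau\ge0$, $\gamma_\tau>0$ and $\omega_\tau>0$ are computed from the
noiseless trajectory and its adjoint equations. The constant $\fc\in(0,\infty)$ is
the same for all systems and for both classes of controls:
\begin{equation}
\fc=\int_{\R}\Big(\sup_\theta\E\big(x+B_\theta-\tfrac12\theta^2\big)^+-x^+\Big)
\dd x,\label{const}
\end{equation}
where $\theta$ ranges over the stopping times of a Brownian motion $B$. Neither
convexity nor ellipticity is assumed.

\item We identify the optimal behaviour after an exit with $\rho_\tau>0$. During a
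time of order $\eps^{2/3}$, every control which is optimal up to $o(\eps^{8/3})$
makes corrections of size $\eps^{4/3}$. After rescaling, they converge to a
continuous process which is singular with respect to Lebesgue measure. In this
sense a singular control of the first kind is created at the end of a singular arc
of the second kind, even if only bounded controls are allowed.
\end{itemize}

The exponent has a short explanation. At time $\tau+s$ a unit of correction costs
about $\omega_\tau s^2/2$, because the switching function has a double zero at an
exit. The noise observed since $\tau$ gives it a benefit of order
$\eps\rho_\tau\sqrt s$. The two are comparable for $s\sim\eps^{2/3}$. The net
benefit per unit and the useful amount of correction are then both of order
$\eps^{4/3}$. The proof must show that tracking the singular arcs, entering them
and switching between the bounds add nothing at this order. This cannot be done by
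linearizing in the control, since a control with nearly optimal cost may differ
from the noiseless one by a quantity of order one along a whole singular arc.

Several tools are borrowed. We use the integrated control variation of Goh
\cite{Goh}, the singular Riccati equation \cite{BJ}, and the jump conditions at
switchings of Noble and Sch\"attler \cite{NS} and Maurer and Osmolovskii
\cite{MO}. Lemma \ref{growth} is a deterministic sufficiency result of the kind
proved in \cite{ABDL,PS}. The decomposition of a monotone control into stopping
times is classical \cite{BK,EK,KS}, and the $2/3$ scaling of Brownian motion with
parabolic drift is familiar from Chernoff \cite{Ch} and Groeneboom \cite{Gr}.

Section \ref{sec2} contains the assumptions. Section \ref{sec3} solves the
limiting singular control problem. In Section \ref{sec4} we prove (\ref{intro})
and the convergence of the controls, and give an example. Section \ref{sec5} lists
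some open questions. The proofs of the lemmas are collected in Appendix \ref{app}.

\section{Preliminaries and Notations}\label{sec2}

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$, on a filtered probability
space satisfying the usual conditions. The filtration may be larger than that of
$W$. The letters $c$ and $C$ denote positive constants which may change from line
to line and do not depend on $\eps$, on the control or on the sample point. The
admissible controls form one of the following classes.

\begin{description}
\item[(R)] $\xi_t=\int_0^tu_s\,\dd s$, with $u$ progressively measurable and
$0\le u\le M<\infty$.
\item[(S)] $\xi$ is adapted, finite, right-continuous and nondecreasing, with
$\xi_{0-}=0$. Here we put $M=\infty$.
\end{description}

Our first assumption concerns the data.

\begin{description}
\item[(A1)] We have $\sigma(t,x,u)=\sigma_0(t,x)+u\sigma_1(t,x)$. The functions
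$b,g,\sigma_0,\sigma_1,l,k,\Phi$ are $C^\infty$. Uniformly in $t$, the functions
$b,g,\sigma_0,\sigma_1$ are Lipschitz in $x$, the functions $\sigma_0,\sigma_1$
are bounded, and $l,k,\Phi$ have polynomial growth. In the class (S) we require
moreover that $\sigma_1=0$, that $g$ and $k>0$ are constant, and that $l$ and
$\Phi$ are bounded below.
\end{description}

Suppose that the noiseless problem has an optimal control
$\dd\bar\xi=\bar u\,\dd t$, with trajectory $\bar x$ and cost $J_0$. Put
$H=\la p,b+ug\ra+l+uk$. Functions written without arguments are evaluated along
this trajectory. The adjoint equation and the switching function are
\[
\dot p=-H_x,\qquad p(T)=\Phi_x(\bar x(T)),\qquad \phi=H_u=\la p,g\ra+k .
\]
By the maximum principle, $\bar u=0$ where $\phi>0$, $\bar u=M$ where $\phi<0$,
and $\phi=0$ where $0<\bar u<M$. Direct differentiation shows that $\dot\phi$ is a
smooth function of $(t,\bar x,p)$ and that
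\begin{equation}
\ddot\phi=\kappa_0-\kappa\,\bar u,\label{kelley}
\end{equation}
where $\kappa_0$ and $\kappa$ are smooth functions of $(t,\bar x,p)$. The
coefficient $\kappa$ is Kelley's quantity.

\begin{description}
\item[(A2)] The noiseless problem has exactly one optimal control
$\dd\bar\xi=\bar u\,\dd t$, and $g(t,\bar x(t))\ne0$ on $[0,T]$. This interval is
divided into finitely many arcs, on each of which $\bar u$ is smooth up to the
ends. Each arc is of one of two types.
\begin{itemize}
\item On a \emph{bang arc}, $\bar u\equiv0$ or $\bar u\equiv M<\infty$, and
$\phi\neq0$ on the closed arc except at those of its ends which lie in $(0,T)$.
\item On a \emph{singular arc}, $0<\bar u<M$ and $\kappa>0$, including the
one-sided limits at the ends.
\end{itemize}
The last arc is bang, and no two singular arcs are adjacent. At a junction of two
bang arcs, $\dot\phi\ne0$.
\end{description}

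A junction is an \emph{entry} if it begins a singular arc, an \emph{exit} if it
ends one, and a \emph{switch} otherwise. There are no switches in the class (S).
All functions of time are taken right-continuous at junctions. We put
$\lambda_\tau=|\dot\phi(\tau)|/M$ at a switch, $\lambda_\tau=0$ at an exit, and
$A=b_x+\bar ug_x$.

\begin{description}
\item[(A3)] There is a symmetric matrix function $\Pi$, of class $C^1$ up to the
ends of each arc, with $\Pi(T)=\Phi_{xx}(\bar x(T))$, for which the quantities
\[
h=\Pi g+H_{xu},\qquad \gamma=\la h,g\ra,\qquad
Q=\dot\Pi+A^\top\Pi+\Pi A+H_{xx},\qquad q=Qg
\]
have the following properties. On bang arcs, $Q=0$. On singular arcs, $h=0$ and
$Q=qq^\top/\kappa$. At an entry $\Pi$ is continuous. At an exit or a switch,
\begin{equation}
\mu_\tau:=\gamma(\tau)+\lambda_\tau>0,\qquad
\Pi(\tau-)=\Pi(\tau)-h(\tau)h(\tau)^\top/\mu_\tau .\label{jump}
\end{equation}
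\end{description}

\begin{remark}
Assumption \emph{(A3)} is a Jacobi condition, and it is checked by one backward
integration. At an exit, (\ref{jump}) gives $h(\tau-)=0$. On a singular arc,
differentiating $h=0$ gives
\[
q=\Pi(Ag-\dot g)+H_{xx}g-A^\top H_{xu}-\tfrac{\dd}{\dd t}H_{xu},
\]
so that $Q=qq^\top/\kappa$ is a Riccati equation for $\Pi$. On the last arc $\Pi$
is the usual second-order adjoint. There $\gamma$ is the noiseless form of the
quantity whose sign is the subject of the pointwise second-order conditions in
\cite{LZ,ZZ}.
\end{remark}

We can now define the coefficients in (\ref{intro}). The function
\[
j(t,u)=\tfrac12\tr\big(\sigma(t,\bar x(t),u)^\top\Pi(t)\,\sigma(t,\bar x(t),u)\big)
\]
is a quadratic polynomial in $u$. Let $j_2(t)$ be the coefficient of $u^2$. The
convex envelope of $j(t,\cdot)$ on $[0,M]$ is
$j_*(t,u)=j(t,u)-j_2(t)^-u(M-u)$. When $\sigma_1=0$ we simply have $j_*=j$, and
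the argument $u$ is to be ignored. Set
\begin{equation}
J_1=\int_0^Tj_*(t,\bar u(t))\,\dd t.\label{J1}
\end{equation}
For an exit $\tau$, set $\gamma_\tau=\gamma(\tau)>0$ and
\begin{equation}
\omega_\tau=\kappa(\tau)\,|\bar u(\tau)-\bar u(\tau-)|>0,\qquad
\rho_\tau=\big|\sigma(\tau,\bar x(\tau),\bar u(\tau))^\top h(\tau)\big|,\qquad
\Lambda_\tau=\frac{\rho_\tau^{8/3}}{\gamma_\tau\,\omega_\tau^{2/3}}.\label{Lambda}
\end{equation}
By (\ref{kelley}), $|\phi(\tau+s)|=\frac12\omega_\tau s^2+O(s^3)$ as
$s\downarrow0$. In the same way $\phi$ has a zero of order exactly two on the bang
side of an entry. Let $\iota_\tau=\pm1$ be the sign of $\phi$ just after the exit,
and choose a unit vector $e_\tau\in\R^d$ such that
\[
\iota_\tau\,\sigma(\tau,\bar x(\tau),\bar u(\tau))^\top h(\tau)=-\rho_\tau e_\tau .
\]
We drop the index $\tau$ when only one junction is involved.

\section{The Limiting Singular Control Problem}\label{sec3}

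Let $B$ be a one-dimensional Brownian motion in some filtration, and put
$S_t=B_t-t^2/2$. Let $\cZ$ be the class of bounded, adapted, right-continuous,
nondecreasing processes $\chi$ on $[0,\infty)$ which are constant after some
deterministic time. The initial value $\chi_0$ is free and may be negative. We
maximize
\begin{equation}
\cG(\chi)=\E\Big[\int_{(0,\infty)}S_t\,\dd\chi_t-\frac12\chi_\infty^2\Big].\label{G}
\end{equation}
If $\chi$ is constant after time $t_1$, integration by parts gives
\[
\frac{t_1}2-\cG(\chi)=\E\Big[\frac12(B_{t_1}-\chi_{t_1})^2
+\int_{(0,t_1]}\frac{t^2}2\,\dd\chi_t\Big].
\]
This is a one-sided version of the problem of \cite{BC}: the terminal miss is
penalized quadratically, and the price of fuel rises with time. The associated
stopping problem is
\[
U(t,x)=\sup_\theta\E\big(x+B_\theta-t\theta-\tfrac12\theta^2\big)^+,
\qquad t\ge0,\ x\in\R,
\]
where the reward is zero on $\{\theta=\infty\}$.

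Since $S_t\le B_t-t+\frac12$, the variable $\sup_tS_t$ has all moments. By
dominated convergence $U$ is continuous. It is strictly positive and nonincreasing
in $t$, and $U(t,x)-x$ is nonincreasing in $x$. We use the following standard facts
about optimal stopping \cite[Chapters I and III]{PSh}. The process $U(t,x+S_t)$ is
a continuous supermartingale of class (D) which tends to zero. The first entrance
time of $(t,x+S_t)$ into $\{U=x^+\}$ is optimal. On the complement of this set,
$U$ is a classical solution of $U_t+\frac12U_{xx}-tU_x=0$. By the Markov property,
the supermartingale property holds in every filtration in which $B$ is a Brownian
motion.

\begin{lemma}\label{boundary}
There is a continuous nonincreasing function $\beta:[0,\infty)\to(0,\infty)$ such
that $U(t,x)=x^+$ if and only if $x\ge\beta(t)$. The constant
$\fc=\int_\R(U(0,x)-x^+)\,\dd x$ belongs to $(0,\infty)$.
\end{lemma}

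The proof is in the Appendix. The following process reflects $S$ below $\beta$:
\begin{equation}
\chi^*_t=\chi_t^*(B)=\max_{0\le s\le t}\big(S_s-\beta(s)\big).\label{chistar}
\end{equation}

\begin{theorem}\label{inner}
\emph{(i)} We have $\sup_{\chi\in\cZ}\cG(\chi)=\fc$. The supremum is unchanged if
$\chi$ is required to be adapted to $B$, to have a deterministic initial value,
and to be Lipschitz with a deterministic constant.

\emph{(ii)} Let $\chi^i\in\cZ$, each with its own filtration and Brownian motion
$B^i$, satisfy $\cG(\chi^i)\to\fc$. Then $\chi^i_t-\chi^*_t(B^i)\to0$ in
probability for every $t>0$.

\emph{(iii)} Almost surely $\chi^*$ is continuous and nonconstant, and $\dd\chi^*$
is singular with respect to $\dd t$.
\end{theorem}

\paragraph{Proof.}
For $\chi\in\cZ$ and $v\in\R$, let $\theta_v=\inf\{t:\chi_t\ge v\}$. Since
$S_0=0$,
\[
\int S\,\dd\chi=\int_\R S_{\theta_v}1_{\{\theta_v<\infty\}}\dd v,\qquad
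\frac12\chi_\infty^2=\int_\R\big(v1_{\{\theta_v<\infty\}}+v^-\big)\dd v .
\]
Consequently
\begin{equation}
\cG(\chi)=\int_\R\Big(\E\big[S_{\theta_v}-v;\ \theta_v<\infty\big]-v^-\Big)\dd v .
\label{levels}
\end{equation}
Write $U(t,S_t-v)$ as a uniformly integrable martingale minus an increasing
process $A^v$. On the open set of times where $S_t-v>\beta(t)$, it coincides with
$S_t-v$, so there $\dd A^v_t=t\,\dd t$. Put $D(t,x)=U(t,x)-x\ge0$. Optional
sampling gives
\[
U(0,-v)-\E\big[S_{\theta_v}-v;\ \theta_v<\infty\big]
=\E\big[D(\theta_v,S_{\theta_v}-v);\ \theta_v<\infty\big]+\E A^v_{\theta_v}.
\]
We integrate in $v$ and use that $t<\theta_v$ if and only if $\chi_t<v$. This
yields
\begin{equation}
\fc-\cG(\chi)\ge\E\int_\R D(\theta_v,S_{\theta_v}-v)1_{\{\theta_v<\infty\}}\dd v
+\E\int_0^\infty t\,\big(S_t-\beta(t)-\chi_t\big)^+\dd t\ \ge0.\label{deficit}
\end{equation}

(i) The level times of $\chi^*$ are the optimal stopping times. By (\ref{levels})
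and monotone convergence, $\cG(\chi^*_{\cdot\wedge i}\wedge i)\to\fc$. If one of
these processes is replaced by its average over $[t-\delta,t]$, with constant
extension to negative times, it becomes Lipschitz. Its gain changes by $o(1)$ as
$\delta\to0$, because $S$ is continuous. Together with (\ref{deficit}) this proves
(i).

(ii) Fix $t,\delta>0$. Suppose that $\chi_t>\chi_t^*+2\delta$. For
$v\in[\chi^*_t+\delta,\chi^*_t+2\delta]$ we have $\theta_v\le t$ and
$S_{\theta_v}-v\le\beta(\theta_v)-\delta$. The first integral in (\ref{deficit})
is then at least $\delta\min_{s\le t}D(s,\beta(s)-\delta)>0$. Suppose instead that
$\chi_t<\chi^*_t-\delta$. The second integral is then at least
\[
\int_0^ts\,\big(S_s-\beta(s)-\chi^*_t+\delta\big)^+\dd s,
\]
a strictly positive random variable whose law does not depend on $\chi$. Hence the
probabilities of both events tend to zero with $\fc-\cG(\chi)$.

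(iii) Continuity follows from Lemma \ref{boundary}. The process is not constant,
since $S$ takes positive values and $\beta$ is nonincreasing. The measure
$\dd\chi^*$ is carried by the zeros of $S-\beta-\chi^*$. This is a continuous
semimartingale with quadratic variation $t$, so its zero set is Lebesgue null by
the occupation time formula.\hfill$\Box$

\section{Singular Arcs under Small Noise}\label{sec4}

\subsection{Expansion of the Optimal Cost}

Our main result is the following.

\begin{theorem}\label{main}
Let \emph{(A1)--(A3)} hold, for either class of controls. Then, as $\eps\to0$,
\[
V^\eps=J_0+J_1\eps^2-\fc\,\eps^{8/3}\sum_{\tau\ \mathrm{exit}}\Lambda_\tau
+o(\eps^{8/3}),
\]
where $\fc$, $J_1$ and $\Lambda_\tau$ are given by (\ref{const}), (\ref{J1}) and
(\ref{Lambda}).
\end{theorem}

\begin{remark}
At an exit $h(\tau)\ne0$, because $\gamma_\tau>0$. Thus $\Lambda_\tau>0$ unless
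all columns of $\sigma$ at that point lie in the hyperplane $h(\tau)^\perp$. A
single Brownian motion transversal to this hyperplane suffices, in any dimension.
In that case $V^\eps$ has no expansion in integer powers of $\eps$ beyond the
second order.
\end{remark}

The proof rests on four lemmas, which are proved in the Appendix. We add the
accumulated cost to the state as one more coordinate, so that $F$ is a function of
$X_T$. The new component of $p$ is $1$, and $\Pi$ and $h$ are padded with zeros.
We keep the same letters, and write
\[
\eta=\xi-\bar\xi .
\]

\begin{lemma}[Normal form]\label{normal}
There are a constant vector $G\ne0$, a tube around the graph of $\bar x$, and a
map $\Psi(t,X)$ with the following properties. The map and its derivatives in $X$
are bounded, Lipschitz in $t$, and smooth on each arc. In the tube,
$\Psi(t,\cdot)$ is a chart centred at $\bar x(t)$. As long as $X$ stays in the
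tube, $x_t=\Psi(t,X_t)$ satisfies
\begin{equation}
\dd x_t=f(t,x_t)\,\dd t+G\,\dd\eta_t+\eps\,\dd\cM_t+\eps^2f_2(t,x_t,u_t)\,\dd t,
\qquad x_{0-}=0,\label{nf}
\end{equation}
where $f(t,0)=0$, $\cM_t=\int_0^t\varsigma\,\dd W$ and $\varsigma=\Psi_X\sigma$.
Assumption \emph{(A3)} holds in the chart, with unchanged $\phi$, $\kappa$,
$\gamma$, and with $\varsigma^\top h$ at $x=0$ equal to the former $\sigma^\top h$.
Using the same letters for the transformed objects, we have $A=f_x(t,0)$,
$\dot p=-A^\top p$ and
\begin{equation}
\phi=\la p,G\ra,\quad h=\Pi G,\quad \kappa=\la H_{xx}G,G\ra,\quad
j=\big(\la p,f_2\ra+\tfrac12\tr(\varsigma^\top\Pi\varsigma)\big)\big|_{x=0}.
\label{nf2}
\end{equation}
\end{lemma}

From now on we work in this chart. By (\ref{nf2}) and (A3),
\begin{equation}
\begin{array}{ll}
\dot\gamma+2\la h,AG\ra+\kappa=0&\text{on bang arcs},\\[2pt]
q=(\Pi A+H_{xx})G,\quad\la q,G\ra=\kappa&\text{on singular arcs}.
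\end{array}\label{nf3}
\end{equation}

We divide the time interval as follows. Let $\cS$ be the union of the singular
arcs, each taken closed on the left and open on the right. For an exit put
$\tau'=\tau+\delta_0$ and $I_\tau=[\tau,\tau']$. For an entry put
$\tau'=\tau-\delta_0$ and $I_\tau=(\tau',\tau)$. We fix $\delta_0$ smaller than a
third of the length of every arc, and so small that
\begin{equation}
|\phi(t)|\ge c(t-\tau)^2\ \text{ and }\ \kappa\ge c\ \text{ on every }I_\tau,
\qquad-\dot\gamma\ge c\ \text{ on }I_\tau\text{ for an entry}.\label{delta0}
\end{equation}
The last requirement can be met by (\ref{nf3}), since $h(\tau)=0$ at an entry. Let
$\cB$ be the rest of $[0,T]$. The measure $\phi\,\dd\eta$ is nonnegative, and we
measure the size of a control path by
\[
N=\Big(\int_0^T\eta_t^2\,\dd t+\int_{[0,T]}\phi\,\dd\eta\Big)^{1/2}.
\]
Put $z=x-G\eta$. Let $X^\circ$, $x^\circ$ and $F^\circ$ be the state, its image
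under $\Psi$ and the cost which the same control path produces when $\eps=0$.

Finally put $R=\eps^{-1/100}$. Let $\Omega_\eps$ be the event on which each of the
three processes $Y=W$, $\int\sigma\,\dd W$, $\cM$ satisfies
\begin{equation}
|Y_t-Y_s|\le R\,(|t-s|+\eps)^{1/2},\qquad s,t\in[0,T].\label{modulus}
\end{equation}
The integrands are bounded, so by Kolmogorov's criterion the H\"older norms of
order $\frac12-\frac1{200}$ have all moments bounded. Hence $\PP(\Omega_\eps^c)$
is smaller than every power of $\eps$, uniformly in the control. The next two
lemmas also apply to $\eps=0$, with $\eps R=0$ and no exceptional event.

\begin{lemma}\label{apriori}
There is $m_0\in(0,1)$ such that the following holds on
$\Omega_\eps\cap\{N\le m\}$ whenever $\eps R\le m\le m_0$. Both $X$ and $X^\circ$
stay in the tube, $\|x-x^\circ\|_\infty\le C\eps R$, and
\begin{equation}
|z_t|\le C\int_0^t|\eta_s|\,\dd s+C\eps R\le Cm,\qquad
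\|\eta\|_\infty+\|x\|_\infty\le Cm^{2/3}.\label{ap1}
\end{equation}
On $\cB$ and at the points $\tau'$ we have $|\eta|+|x|\le Cm$. For Borel sets
$E\subset\cB$,
\begin{equation}
|\dd\eta|(E)\le C\Big(\int_E\phi\,\dd\eta\Big)^{1/2}.\label{ap2}
\end{equation}
\end{lemma}

Given a number $m$, put $r=C_0m$. For each switch put $O_\tau=[\tau-r,\tau+r]$ and
$\alpha_\tau=\eta_{\tau+r}-\eta_{\tau-r}$, and let $\cB'$ be $\cB$ with these
windows removed. By Lemma \ref{apriori} we can fix $C_0\ge1$, and then decrease
$m_0$, so that under the conditions of that lemma
\begin{equation}
|\la h,x\ra|\le\tfrac12|\phi|\quad\text{on }\cB',\label{C0}
\end{equation}
also for the left limits of $x$. Let $\pi_t=\Pi(\tau-)x_{\tau-r}$ on $O_\tau$, and
$\pi_t=\Pi(t)x_t$ outside the windows. For entries and exits put
\[
y_t=\eta_t-\eta_{\tau'}\quad(t\in I_\tau),\qquad P_\tau=\int_{I_\tau}\phi\,\dd\eta .
\]
The following nonnegative quantity collects the losses that a good control can make
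negligible:
\begin{eqnarray*}
\cD&=&\int_{\cS}\la q,x\ra^2\dd t+\int_{\cB'}\phi\,\dd\eta
+\sum_{\mathrm{entries}}P_\tau+\sum_{\mathrm{entries,\,exits}}\int_{I_\tau}y^2\,\dd t\\
&&+\sum_{\mathrm{switches}}\Big[\Big(\int_{O_\tau}\phi\,\dd\eta
-\frac{\lambda_\tau}2\alpha_\tau^2\Big)^+
+\big(\mu_\tau\alpha_\tau+\la h(\tau),x_{\tau-r}\ra\big)^2\Big].
\end{eqnarray*}
The term of order $\eps^{8/3}$ will come from the exits. For an exit and
$t\in I_\tau$, define
\[
\zeta_t=\iota\Big(\eta_t+\frac{\la h(\tau),z_\tau\ra}{\gamma_\tau}\Big),\qquad
\cL_t=\iota\int_\tau^t\la h,\dd\cM\ra,\qquad
\cE_\tau=\frac{\gamma_\tau}2\zeta_{\tau'}^2+\int_{I_\tau}\big(|\phi|+\eps\cL\big)\dd\zeta .
\]
The process $\zeta$ is adapted and nondecreasing. An atom at $\tau$ does not
contribute to the last integral.

\begin{lemma}[Pathwise expansion]\label{expansion}
If $m_0$ is small enough and $\eps R\le m\le m_0$, then on
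$\Omega_\eps\cap\{N\le m\}$
\begin{equation}
c\cD-C\Theta\ \le\ F-J_0-\eps^2\int_0^Tj(t,u_t)\,\dd t
-\eps\int_0^T\la p+\pi,\dd\cM\ra-\sum_{\mathrm{exits}}\cE_\tau\ \le\ C\cD+C\Theta,
\label{exp}
\end{equation}
where $\Theta=m^3+m^{3/2}\sum_{\mathrm{exits}}P_\tau^{1/2}$. Moreover
\begin{equation}
\|\eta\|_\infty\le C(m+\cD^{1/3}).\label{sup}
\end{equation}
\end{lemma}

\begin{lemma}[Quadratic growth]\label{growth}
Every control path satisfies $F^\circ-J_0\ge c\min(N^2,1)$.
\end{lemma}

In the rest of this section $\eps$ is small and
\[
m=\eps R^2,\qquad\text{so that}\qquad R^4m^3=\eps^{2.9}=o(\eps^{8/3}).
\]
For an exit we use the time scale $t(s)=\tau+\eps^{2/3}s$ and the Brownian motion
$B_s=\eps^{-1/3}\la e_\tau,W_{t(s)}-W_\tau\ra$. For $\chi\in\cZ$, relative to the
filtration $(\mathcal F_{t(s)})$, put
\[
\cC_\tau(\chi)=\E\Big[\frac{\gamma_\tau}2\chi_\infty^2
+\int\Big(\frac{\omega}2s^2-\rho B_s\Big)\dd\chi_s\Big].
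\]
If $\rho=0$, then $\cC_\tau\ge0=\cC_\tau(0)$. If $\rho>0$, put
$a_0=(\rho/\omega)^{2/3}$, so that $\rho\sqrt{a_0}=\omega a_0^2$. Brownian scaling
gives
\begin{equation}
\cC_\tau(\chi)=-\Lambda_\tau\,\cG(\chi'),\qquad
\chi'_s=\frac{\gamma_\tau}{\omega a_0^2}\chi_{a_0s},\label{scale}
\end{equation}
where $\cG$ is computed with the Brownian motion $a_0^{-1/2}B_{a_0s}$.

\subsection{The Lower Bound}

Given a control and an exit, let $\chi^\tau_s$ be the projection of
$\eps^{-4/3}\zeta_{t(s\wedge R)}$ on $[-L,L]$, where $L=R^{7/4}$. Then
$\chi^\tau\in\cZ$.

\begin{proposition}\label{lower}
Under \emph{(A1)--(A3)}, uniformly over all admissible controls,
\[
J^\eps(\xi)\ge J_0+J_1\eps^2+\eps^{8/3}\sum_{\mathrm{exits}}\cC_\tau(\chi^\tau)
-o(\eps^{8/3}).
\]
\end{proposition}

\paragraph{Proof.}
We first remove terms of mean zero. Put
\[
\cK^\tau=\int_\tau^{t(R)}\zeta1_{\{|\zeta|\le1\}}\dd\cL,\qquad
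\cK=\int_0^T\la\pi,\dd\cM\ra-\sum_{\mathrm{exits}}\cK^\tau,
\]
\[
\Delta=F-J_0-J_1\eps^2-\eps\int_0^T\la p,\dd\cM\ra-\eps\cK .
\]
All integrands are bounded, so $\E\Delta=J^\eps(\xi)-J_0-J_1\eps^2$. Let $[\cK]$ be
the total quadratic variation of the stochastic integral $\cK$. The exponential
martingales with parameters $\pm1/(\eps R)$ show that
\begin{equation}
\eps|\cK|\le[\cK]/R+\eps^2R^2\label{selfnorm}
\end{equation}
outside an event of probability at most $2e^{-R}$. Let $\Omega'$ be the part of
$\Omega_\eps$ on which (\ref{selfnorm}) holds. Set
\[
\Gamma_\tau=\frac{\gamma_\tau}2(\chi^\tau_R)^2-\rho B_R\chi^\tau_R
+\int_{(0,R]}\frac\omega2s^2\,\dd\chi^\tau_s .
\]
Integration by parts gives $\E\Gamma_\tau=\cC_\tau(\chi^\tau)$, and
$|\Gamma_\tau|\le CR^4$ on $\Omega'$. By (A1), $\Delta^-$ is bounded in $L^2$, and
so is $R^{-4}\Gamma_\tau$. The complement of $\Omega'$ is therefore negligible. It
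suffices to prove that
\begin{equation}
\Delta\ge\eps^{8/3}\Big(\sum_{\mathrm{exits}}\Gamma_\tau-\mathrm{err}\Big)
\quad\text{on }\Omega',\label{goal}
\end{equation}
with a nonnegative error whose expectation tends to zero uniformly in the control.

\emph{Step 1: paths with $N>m_0$.} If $\xi_T$ exceeds a suitable constant, which
can happen only in the class (S), then $F\ge k\xi_T-C\ge J_0+1$. Otherwise
Gronwall's lemma gives $|F-F^\circ|\le C\eps R$, and Lemma \ref{growth} gives
$F\ge J_0+c$. Since $p$ is Lipschitz, $|\int\la p,\dd\cM\ra|\le CR$. Also
$[\cK]\le C$. Hence $\Delta\ge c/2$, and (\ref{goal}) holds without error.

\emph{Step 2: paths with $m<N\le m_0$.} By (\ref{nf}),
\begin{equation}
\dd\la p,x\ra=\phi\,\dd\eta+\la p,f(t,x)-Ax+\eps^2f_2\ra\,\dd t+\eps\la p,\dd\cM\ra .
\label{first}
\end{equation}
Both $f(t,x)-Ax$ and $F-J_0-\la p(T),x_T\ra$ vanish to second order at $x=0$. We
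subtract from (\ref{first}) the same identity for $x^\circ$, and use Lemma
\ref{apriori} with $N$ in place of $m$. This gives
\[
\Big|F-F^\circ-\eps\int_0^T\la p,\dd\cM\ra\Big|
\le C\eps R\Big(\int_0^T|x|\,\dd t+|x_T|+\eps R\Big)\le C\eps RN .
\]
The same lemma gives $[\cK]\le CN^2$. Since $N>\eps R^2$, Lemma \ref{growth} and
(\ref{selfnorm}) imply
\[
\Delta\ge cN^2-C\eps RN-CN^2/R-C\eps^2R^2\ge\eps^2 .
\]
As $\eps^{8/3}R^4=o(\eps^2)$, (\ref{goal}) again holds without error.

\emph{Step 3: paths with $N\le m$.} By convexity,
$j(t,u)\ge j_*(t,\bar u)+\partial_uj_*(t,\bar u)(u-\bar u)$, and the slope is
piecewise Lipschitz in $t$. Integration by parts gives
$\int j(t,u_t)\,\dd t\ge J_1-C\|\eta\|_\infty$. We combine this with (\ref{exp}),
(\ref{sup}) and Young's inequality, and obtain
\begin{equation}
\Delta\ge c\cD+\sum_{\mathrm{exits}}\big(\cE_\tau-R^{-4}P_\tau+\eps\cK^\tau\big)
-CR^4m^3.\label{step3}
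\end{equation}
Fix an exit and rescale:
\[
\tilde\zeta_s=\eps^{-4/3}\zeta_{t(s)},\qquad\tilde\cL_s=\eps^{-1/3}\cL_{t(s)},\qquad
\tilde\phi(s)=\eps^{-4/3}|\phi(t(s))|,\qquad0\le s\le s'=\delta_0\eps^{-2/3}.
\]
On the present event $|\zeta|\le1$, so integration by parts gives
$\int_{I_\tau}\cL_{t\wedge t(R)}\dd\zeta_t=\cL_{t(R)}\zeta_{\tau'}-\cK^\tau$.
Therefore
\begin{equation}
\eps^{-8/3}\big(\cE_\tau-R^{-4}P_\tau+\eps\cK^\tau\big)
=\frac{\gamma_\tau}2\tilde\zeta_{s'}^2+\tilde\cL_R\tilde\zeta_{s'}
+\int_{(0,s']}\psi\,\dd\tilde\zeta,\label{layer}
\end{equation}
where $\psi_s=(1-R^{-4})\tilde\phi(s)+\tilde\cL_s-\tilde\cL_{s\wedge R}$.

Since $h$ is $C^1$ on $I_\tau$, (\ref{modulus}) gives
$|\tilde\cL_s|\le CR(1+s)^{1/2}$. Also $\tilde\phi(s)\ge cs^2$. Thus $\psi\ge0$
everywhere, $\psi_s\ge cR^2$ for $s>R$, and $|\tilde\cL_R|\le CR^{3/2}$. The
quadratic function $v\mapsto\frac12\gamma_\tau v^2+\tilde\cL_Rv$ has its minimum in
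$[-L,L]$. Projecting $\tilde\zeta$ on this interval therefore does not increase the
right side of (\ref{layer}). On $[-L,L]$ the slope of the quadratic function is at
most $CL=o(R^2)$ in absolute value. So discarding the increments after time $R$
does not increase it either. Finally, on $[0,R]$ we have
\[
|\psi_s-\tfrac12\omega s^2|\le C(R^{-2}+\eps^{2/3}R^3)=o(1/L).
\]
We conclude that (\ref{layer}) is at least
\begin{equation}
\Gamma_\tau-L\,|\tilde\cL_R+\rho B_R|-o(1).\label{layer2}
\end{equation}

It remains to deal with the middle term. It is at most $CR^4$, so on
$\{\cD>\eps^{5/2}\}$ it is absorbed by the term $c\cD$ in (\ref{step3}). On
$\{\cD\le\eps^{5/2}\}$, (\ref{sup}) gives
$|\dd\eta|(I_\tau)\le2\|\eta\|_\infty\le C\eps^{5/6}$. There the quadratic variation
of the martingale $\tilde\cL+\rho B$ on $[0,R]$ is at most
\[
C\eps^{-2/3}\Big(\int_\tau^{t(R)}\big((t-\tau)^2+|x_t|^2\big)\dd t
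+|\dd\eta|(I_\tau)\Big)\le C\eps^{1/6}.
\]
Stop this martingale when its quadratic variation exceeds that bound. It follows
that the middle term of (\ref{layer2}), restricted to this event, has expectation
at most $CL\eps^{1/12}=o(1)$. This proves (\ref{goal}).\hfill$\Box$

\subsection{Nearly Optimal Controls}

\begin{proposition}\label{upper}
Let \emph{(A1)--(A3)} hold. For each exit fix, independently of $\eps$, a
nonanticipative functional $\hat\chi^\tau\in\cZ$ of the Brownian motion $B$, with a
deterministic initial value and a deterministic Lipschitz constant. Then there are
admissible controls, adapted to $W$ and of bounded rate, such that
\[
J^\eps(\xi^\eps)\le J_0+J_1\eps^2+\eps^{8/3}\sum_{\mathrm{exits}}\cC_\tau(\hat\chi^\tau)
+o(\eps^{8/3}).
\]
\end{proposition}

\paragraph{Proof.}
In this proof constants may depend on the $\hat\chi^\tau$. We prescribe $\eta$ by
the following rules, and use $u=\bar u$ where none of them applies.

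(a) Divide each singular arc into cells $[s_i,s_{i+1}]$ of equal length between $r$
and $2r$. On each cell but the last, move $\eta$ linearly to the value
$-\la q(s_i),z_{s_i}\ra/\kappa(s_i)$. On the last cell, which ends at an exit
$\tau$, move it linearly to
\[
-\la h(\tau),z_{s_i}\ra/\gamma_\tau+\iota\,\eps^{4/3}\hat\chi^\tau_0 .
\]

(b) On the interval $I_\tau$ after an exit, put
$\eta_{t(s)}=\eta_\tau+\iota\,\eps^{4/3}(\hat\chi^\tau_s-\hat\chi^\tau_0)$.

(c) In the window of a switch, shift the switching time so that
$\alpha_\tau=-\la h(\tau),x_{\tau-r}\ra/\mu_\tau$.

(d) If $\sigma_1\neq0$, subdivide the cells of (a) into pieces of length at most
$\eps^2$. On a piece at whose left end $j_2<0$, replace the control by a
$\{0,M\}$-valued one with the same integral. This changes $\eta$ by $O(\eps^2)$,
and does not change it at the ends of the cells.

If $|z|$ reaches $\eps R^{3/2}$, abandon these rules and use $\bar u$ from then on.
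Before that time, induction over the finitely many arcs gives
\[
|\eta_t|\le C\big(\sup_{s\le t}|z_s|+\eps^{4/3}\big)=o(r).
\]
Thus $X$ stays in the tube, the slopes in (a) are $o(1)$, and the shift in (c)
stays inside its window. The rate in (b) is $O(\eps^{2/3})$ and has the admissible
sign. Hence the control is admissible. On $\Omega_\eps$, (\ref{nf}) and Gronwall's
lemma give $\|z\|_\infty+\|\eta\|_\infty\le C\eps R$. So on this event the rules are
never abandoned, and $N\le C\eps R\le m$.

We estimate the terms of (\ref{exp}) on $\Omega_\eps$. The oscillation of $z$ over
two consecutive cells is $O(\eps R\sqrt r)$. By (\ref{nf3}),
$\la q,x\ra=\kappa\eta+\la q,z\ra$ with Lipschitz $q$ and $\kappa$. Therefore
$\la q,x\ra=O(\eps R\sqrt r)$ on each singular arc, except on its first and last
cells, where it is $O(\eps R)$. At a switch,
$\int_{O_\tau}\phi\,\dd\eta=\frac12\lambda\alpha^2+O(|\alpha|^3)$. At an entry
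$y=0$. At an exit, $\int y^2\dd t\le C\eps^{10/3}$ and $P_\tau\le C\eps^{8/3}$.
Hence
\[
\cD\le Cm^3,\qquad\Theta\le m^3+C\eps^{17/6}R^3=o(\eps^{8/3}).
\]

Next consider the integral of $j$. On bang arcs $j(t,\bar u)=j_*(t,\bar u)$, and
the integral of $|u-\bar u|$ over these arcs is $O(m)$. On $\cS$, let $\bar u+v$
be the control before the modification (d). Then
\[
\int_{\cS}j(t,u)\,\dd t=\int_{\cS}j_*(t,\bar u+v)\,\dd t+O(\eps^2)
\le\int_{\cS}j_*(t,\bar u)\,\dd t+C\eps R+C\int_{\cS}v^2\dd t .
\]
Here the linear term in $v$ was integrated by parts. We have
$v=O(\eps R/\sqrt r)=O(\sqrt\eps)$ on the interior cells and $v=o(1)$ on the end
cells. Thus $\int_0^Tj(t,u)\,\dd t\le J_1+Cm$.

Finally, $\eps R\sqrt r=o(\eps^{4/3})$, so rules (a) and (b) make
$\eps^{-4/3}\zeta_{t(s)}-\hat\chi^\tau_s$ constant in $s$ and $o(1)$. Therefore
\[
\eps^{-8/3}\cE_\tau=\frac{\gamma_\tau}2(\hat\chi^\tau_\infty)^2
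+\int\Big(\frac\omega2s^2+\tilde\cL_s\Big)\dd\hat\chi^\tau_s+o(1)
\quad\text{on }\Omega_\eps .
\]
On bounded intervals the quadratic variation of $\tilde\cL+\rho B$ is bounded and
tends to zero in probability, so this martingale tends to zero uniformly in $L^2$.
Now take expectations in (\ref{exp}). The stochastic integral has mean zero. The
complement of $\Omega_\eps$ is negligible, because $F$ is bounded in $L^2$ for
controls of uniformly bounded rate.\hfill$\Box$

\paragraph{Proof of Theorem \protect\ref{main}.}
By (\ref{scale}) and Theorem \ref{inner}(i), $\cC_\tau\ge-\fc\Lambda_\tau$ on $\cZ$.
Proposition \ref{lower} then gives the lower bound. By the same theorem, the
functionals in Proposition \ref{upper} can be chosen with
$\cC_\tau(\hat\chi^\tau)$ arbitrarily close to $-\fc\Lambda_\tau$. This gives the
upper bound.\hfill$\Box$

\subsection{The Connection between the Two Kinds of Singular Controls}

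The third term of the expansion determines the shape of the control after an exit.

\begin{theorem}\label{controls}
Let \emph{(A1)--(A3)} hold, and let $\xi^\eps$ be admissible controls with
$J^\eps(\xi^\eps)=V^\eps+o(\eps^{8/3})$. Let $\tau$ be an exit with $\rho_\tau>0$,
and put
\[
a_\eps=\Big(\frac{\eps\rho_\tau}{\omega_\tau}\Big)^{2/3},\qquad
B^\eps_s=a_\eps^{-1/2}\la e_\tau,W_{\tau+a_\eps s}-W_\tau\ra .
\]
Then, for all $0<s<t$,
\[
\frac{\gamma_\tau}{\omega_\tau a_\eps^2}
\int_{(\tau+a_\eps s,\,\tau+a_\eps t]}\big|\dd\xi^\eps-\dd\bar\xi\big|
-\big(\chi^*_t(B^\eps)-\chi^*_s(B^\eps)\big)\longrightarrow0
\quad\text{in probability},
\]
where $\chi^*$ is the continuous singular process (\ref{chistar}).
\end{theorem}

\paragraph{Proof.}
By Proposition \ref{lower} and Theorem \ref{main}, the sum over all exits of the
nonnegative numbers $\cC_\tau(\chi^\tau)+\fc\Lambda_\tau$ tends to zero. By
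(\ref{scale}), the rescaled process $\chi'=(\chi^\tau)'$ satisfies
$\cG(\chi')\to\fc$, and its Brownian motion is $B^\eps$. Theorem \ref{inner}(ii)
gives $\chi'-\chi^*(B^\eps)\to0$ in probability at the times $s$ and $t$. Since $R$
and $L$ tend to infinity, the truncations in the definition of $\chi^\tau$ are
inactive at these two times with probability tending to one. It remains to recall
that $\dd\zeta=|\dd\xi^\eps-\dd\bar\xi|$ on $I_\tau$.\hfill$\Box$

\begin{remark}
If a control agrees with $\bar u$ on $I_\tau$ for an exit $\tau$, then $\chi^\tau$
is constant in time and $\cC_\tau(\chi^\tau)\ge0$. By Proposition \ref{lower}, its
cost exceeds $V^\eps$ by at least $\fc\Lambda_\tau\eps^{8/3}-o(\eps^{8/3})$, however
well it tracks the singular arc.
\end{remark}

\subsubsection{Example}

The new term is already present for the monotone follower with a constant drift.

\begin{example}
Let $n=d=1$, $0<x_0<T-1$ and $1<M\le\infty$. Consider
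\[
\dd X_t=-\dd t+\dd\xi_t+\eps\,\dd W_t,\qquad
J^\eps(\xi)=\frac12\,\E\Big[\int_0^TX_t^2\,\dd t+\xi_T\Big].
\]
Put $\tau=T-1$. The following table gives a solution of the maximum principle and
of the equations in \emph{(A3)}:
\[
\begin{array}{c|cccc}
\text{arc}&\bar u&\bar x&\phi&\Pi\\\hline
{[0,x_0)}&0&x_0-t&\frac12(x_0-t)^2&x_0-t\\[2pt]
{[x_0,\tau)}&1&0&0&0\\[2pt]
{[\tau,T]}&0&\tau-t&\frac12(t-\tau)^2&T-t
\end{array}
\]
For every control path, $F^\circ-J_0=\int\phi\,\dd\eta+\frac12\int\eta^2\dd t$, so
$\bar u$ is the unique optimal control. We have $\kappa=1$ and
$\gamma_\tau=\omega_\tau=\rho_\tau=1$. Theorem \ref{main} gives
\[
V^\eps=\frac{x_0^3+1}6+\frac{T-1-x_0}2+\frac{x_0^2+1}4\,\eps^2-\fc\,\eps^{8/3}
+o(\eps^{8/3}).
\]
The fractional power appears although the data are polynomial and the noiseless
value is a polynomial near $x_0$. The three terms are the same for every bound
$M>1$ and for unrestricted nondecreasing controls.
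\end{example}

\section{Concluding remarks}\label{sec5}

For single-input control-affine systems satisfying (A1)--(A3), we have found the
first three terms of the optimal cost under small noise. The third term is produced
at the exits from the singular arcs, and it is governed by one singular stochastic
control problem which does not depend on the system. The following questions are
not settled here.

\begin{itemize}
\item Our cost is an ordinary expectation. For the recursive costs of \cite{LZ}, a
generator depending on the martingale integrand modifies the lower-order terms. We
expect the same exit problem to appear, but have not proved it.

\item We excluded singular arcs along which $\kappa$ vanishes, junctions at which
the control is continuous, and chattering. The balance described in the
Introduction suggests other exponents in those cases. Systems with several inputs
that are singular at the same time also remain to be studied.

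\item We have not identified the next term of the expansion, and we do not know a
closed form for $\fc$ or for the boundary $\beta$.
\end{itemize}

\appendix

\section{Proofs of Lemmas}\label{app}

\paragraph{Proof of Lemma \protect\ref{boundary}.}
Since $U>0$, the stopping set is $\{U=x\}$. By monotonicity and continuity it has
the form $\{x\ge\beta(t)\}$, with $\beta$ nonincreasing, right-continuous and
$(0,\infty]$-valued.

We show that $\beta(0)<\infty$. Let $\psi(x)=x$ for $x\ge\frac12$ and
$\psi(x)=\frac12e^{2x-1}$ for $x\le\frac12$. This increasing $C^1$ function
dominates $x^+$ and satisfies $\frac12\psi''-t\psi'\le0$ a.e. for $t\ge1$. By
It\^o's formula, $U(1,x)\le\psi(x)\le\max(x,\frac12)$. Now consider the martingale
\[
Y_t=x+B_t+\frac1{12}\big(B_t^4-6tB_t^2+3t^2\big)=x+S_t+\frac1{12}(B_t^2-3t)^2 .
\]
If $x$ is large, then $Y_t\ge\max(x+S_t,\frac12)$ for all $t\le1$. Thus $Y$
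dominates the reward up to time $1$, and $Y_1\ge U(1,x+S_1)$. Optional sampling
gives $U(0,x)\le Y_0=x$, so $\beta(0)<\infty$.

Suppose that $\beta(t_0)<\beta(t_0-)$ for some $t_0>0$. For $x$ between these two
numbers and $t<t_0$ we have $\frac12U_{xx}-tU_x=-U_t\ge0$. Let $t\uparrow t_0$ in
the sense of distributions in $x$. As $U(t_0,x)=x$ on this interval, we get
$-t_0\ge0$, which is absurd. So $\beta$ is continuous.

Finally, $\fc>0$ because $U>0$. It is finite because $U(0,x)=x$ for $x\ge\beta(0)$
and $\int_{-\infty}^0U(0,x)\,\dd x\le\frac12\E(\sup_tS_t)^2$.\hfill$\Box$

\paragraph{Proof of Lemma \protect\ref{normal}.}
In the class (S) take the chart $X-\bar x(t)$. In the class (R), choose a matrix
$E(t)$, continuous and smooth on each arc, whose columns complete $g(t,\bar x(t))$
to a basis. Take the local inverse of
\[
(x_1,x')\mapsto\exp\big(x_1g(t,\cdot)\big)\big(\bar x(t)+E(t)x'\big),
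\]
where $\exp$ denotes the flow at frozen $t$. In both cases the chart sends $g$ to a
constant vector $G$. We obtain $\Psi$ by multiplying it by a cutoff equal to one on
a tube. It\^o's formula gives (\ref{nf}), where $\partial_t+f\cdot D$ is the image
of the vector field $\cX=\partial_t+(b+\bar ug)\cdot D$, and
$f_2=\frac12\tr(\sigma\sigma^\top\Psi_{XX})$ componentwise.

To transform the other objects, let
\[
w(t,X)=J_0+\la p,X-\bar x\ra+\tfrac12\la\Pi(X-\bar x),X-\bar x\ra .
\]
Regard vector fields as derivations. At $(t,\bar x(t))$ we have
\[
gw=\phi,\quad D(gw)=h,\quad D(\cX w)=0,\quad D^2(\cX w)=Q,\quad
[g,[g,\cX]]w=\kappa .
\]
The last identity follows from $\dot\phi=\la p,[\cX,g]\ra$ and
$\ddot\phi=\la p,[\cX,[\cX,g]]\ra$. Since $\cX$ is tangent to the graph of $\bar x$,
all these expressions depend only on the spatial derivatives of $w$ of order at
most two along that graph. Define the new $p$ and $\Pi$ as the gradient and Hessian
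of $w$ in the chart. Then $\phi$ and $\kappa$ are unchanged, and $h$ transforms as a
covector. The matrix $Q$ and the jumps of $\Pi$ transform as bilinear forms, being
Hessians at critical points. The function $w(T,\cdot)$ still agrees with the
terminal cost to second order. Hence (A3) is preserved. The chain rule for
$\frac12\tr(\sigma\sigma^\top D^2w)$ gives the formula for $j$. The other identities
in (\ref{nf2}) hold because $G$ is constant.\hfill$\Box$

\paragraph{Proof of Lemma \protect\ref{apriori}.}
Let $0<a\le1$. At the points of $\cB$ whose distance from every switch is at least
$a$, we have $|\phi|\ge ca$. If there are switches, then $|\dd\eta|\le M\dd t$.
Hence $|\dd\eta|(E)\le Ca+Ca^{-1}\int_E\phi\,\dd\eta$, which gives (\ref{ap2}). Each
component of $\cB$ has positive length and so contains a point where $|\eta|\le CN$.
By (\ref{ap2}), $|\eta|\le CN$ on $\cB$ and at the points $\tau'$. In particular
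$|\eta_T|\le CN$.

We always have $\dd\eta\ge-C\dd t$ and $\eta_{0-}=0$. If $\eta_t=-a<0$, then
$\eta\le-a/2$ on an interval of length $ca$ before $t$. If $\eta_t=a>2|\eta_T|$, then
$\eta\ge a/2$ on an interval of length $ca$ after $t$. Thus
\begin{equation}
|\eta_t|=a>2|\eta_T|\ \Longrightarrow\ |\eta|\ge a/2
\text{ on a subinterval of }[0,T]\text{ of length }ca.\label{spike}
\end{equation}
It follows that $\|\eta\|_\infty\le CN^{2/3}$.

Integrating $\int g(t,\bar x)\,\dd\eta$ by parts and using Gronwall's lemma, we get
$\|X^\circ-\bar x\|_\infty\le C\|\eta\|_\infty$. By (\ref{modulus}) and Gronwall's
lemma, $\|X-X^\circ\|_\infty\le C\eps R$. These estimates are obtained first for the
original coordinates. They extend to the accumulated cost because $l$ and $k$ are
locally Lipschitz. For small $m_0$ both trajectories therefore stay in the tube. By
(\ref{nf}), $z$ is continuous and
\[
\dd z=\big(f(t,z+G\eta)+\eps^2f_2\big)\dd t+\eps\,\dd\cM .
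\]
Gronwall's lemma gives the first bound in (\ref{ap1}). The bounds on $x=z+G\eta$
follow.\hfill$\Box$

\paragraph{Proof of Lemma \protect\ref{expansion}.}
At an atom of $\dd\eta$, the integrands $x$ and $y$ are given the mean of their
left and right values. With this convention the chain rule for quadratic functions
holds without jump corrections.

We integrate (\ref{first}) over $[0,T]$, and apply It\^o's formula to
$\frac12\la\Pi x,x\ra$ outside the windows $O_\tau$. Inside a window $|x|\le Cm$, so
time integrals of $|x|^2+\eps^2$ over it are $O(m^3)$. Using (A3), (\ref{nf2}),
$|x_T|\le Cm$ and $\eps^2|x|\le\eps^3+|x|^3$, we find
\begin{eqnarray}
\lefteqn{F-J_0-\eps^2\int_0^Tj(t,u_t)\,\dd t-\eps\int_0^T\la p+\pi,\dd\cM\ra}\notag\\
&=&\int_{\cS}\frac{\la q,x\ra^2}{2\kappa}\dd t+\int_{\cB'}\big(\phi+\la h,x\ra\big)\dd\eta
+\sum_\tau\cT_\tau+O\Big(m^3+\int_0^T|x|^3\dd t\Big).\label{identity}
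\end{eqnarray}
For an entry, $\cT_\tau=\int_{I_\tau}(\phi+\la h,x\ra)\dd\eta$. For an exit,
$\cT_\tau$ is the same integral plus the jump term
$\la h(\tau),x_{\tau-}\ra^2/(2\gamma_\tau)$. For a switch, with
$x_\pm=x_{\tau\pm r}$ and $\nu=\eps(\cM_{\tau+r}-\cM_{\tau-r})$,
\[
\cT_\tau=\int_{O_\tau}\phi\,\dd\eta+\frac12\la\Pi(\tau)x_+,x_+\ra
-\frac12\la\Pi(\tau-)x_-,x_-\ra-\la\Pi(\tau-)x_-,\nu\ra .
\]
By (A2) and (\ref{C0}), the first two integrals on the right of (\ref{identity}) are
comparable with the corresponding terms of $\cD$. We examine the other terms in
turn.

\emph{Switches.} We have $x_+=x_-+\nu+G\alpha+O(m^2)$ and $|\nu|^2\le Cm^3$. By
(\ref{jump}), every vector $v$ satisfies
\[
\frac12\la\Pi(\tau)(v+G\alpha),v+G\alpha\ra+\frac\lambda2\alpha^2
=\frac12\la\Pi(\tau-)v,v\ra+\frac{(\mu\alpha+\la h(\tau),v\ra)^2}{2\mu}.
\]
With $v=x_-+\nu$ this gives
\[
\cT_\tau=\Big(\int_{O_\tau}\phi\,\dd\eta-\frac\lambda2\alpha^2\Big)
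+\frac{(\mu\alpha+\la h(\tau),x_-+\nu\ra)^2}{2\mu}+O(m^3).
\]
Let $\alpha_1,\alpha_2$ be the masses of $|\dd\eta|$ on the two halves of the window.
The signs of $\dd\eta$ on them are opposite, so $|\alpha|=|\alpha_1-\alpha_2|$. Since
the density is at most $M$,
\[
\int_{O_\tau}\phi\,\dd\eta\ge\frac{|\dot\phi(\tau)|}{2M}(\alpha_1^2+\alpha_2^2)-Cr^3
\ge\frac\lambda2\alpha^2-Cm^3 .
\]
Hence $\cT_\tau$ is comparable with the switch term of $\cD$, up to $O(m^3)$.

\emph{An interpolation inequality.} On each $I_\tau$ the function $y$ is monotone
and vanishes at $\tau'$. By (\ref{delta0}), $|y_t|\le CP_\tau/(t-\tau)^2$. Put
$Y_\tau=\int_{I_\tau}y^2\dd t$. Splitting $I_\tau$ at distance $a$ from $\tau$, we
get $\int|y|\,\dd t\le(aY_\tau)^{1/2}+CP_\tau/a$ for all $a>0$. Therefore
\begin{equation}
\int_{I_\tau}|y|\,\dd t\le C(Y_\tau P_\tau)^{1/3}.\label{interp}
\end{equation}
On $I_\tau$ we write $\la h,x\ra=\gamma y+w$, where $w=\la h,z+G\eta_{\tau'}\ra$.
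Note that $|z+G\eta_{\tau'}|\le Cm$.

\emph{Entries.} Here $h(\tau)=0$, so $\gamma(\tau)=0$ and $|w_t|\le Cm(\tau-t)$.
Integration by parts gives
\[
\int_{I_\tau}\gamma y\,\dd y=-\frac12\int_{I_\tau}\dot\gamma y^2\dd t,\qquad
\Big|\int_{I_\tau}w\,\dd y\Big|\le Cm\int_{I_\tau}(\tau-t)|\dd y|
=Cm\int_{I_\tau}|y|\,\dd t .
\]
By (\ref{delta0}), (\ref{interp}) and Young's inequality, $\cT_\tau$ is comparable
with $P_\tau+Y_\tau$, up to $O(m^3)$.

\emph{Exits.} Put $y_0=\eta_{\tau-}-\eta_{\tau'}$. Since $|x|^2\le Cm^{4/3}$,
equation (\ref{nf}) gives
\[
\dd w=\big(\la h,AG\ra y+O(m)\big)\dd t+\iota\eps\,\dd\cL .
\]
Integration by parts yields
\begin{eqnarray*}
\int_{I_\tau}\gamma y\,\dd y&=&-\frac{\gamma_\tau}2y_0^2-\frac12\int_{I_\tau}\dot\gamma y^2\dd t,\\
\int_{I_\tau}w\,\dd y&=&-w_\tau y_0-\int_{I_\tau}\la h,AG\ra y^2\dd t
+\eps\int_{I_\tau}\cL\,\dd\zeta+O\Big(m\int_{I_\tau}|y|\,\dd t\Big).
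\end{eqnarray*}
The jump term is $(\gamma_\tau y_0+w_\tau)^2/(2\gamma_\tau)$. When the three
expressions are added, all terms containing $y_0$ cancel. Moreover
$w_\tau=\iota\gamma_\tau\zeta_{\tau'}$. By (\ref{nf3}),
\[
\cT_\tau=\cE_\tau+\frac12\int_{I_\tau}\kappa y^2\dd t+O\Big(m\int_{I_\tau}|y|\,\dd t\Big).
\]
By (\ref{interp}), for every $\delta>0$ the error is at most
$\delta Y_\tau+C_\delta m^{3/2}P_\tau^{1/2}$. So $\cT_\tau-\cE_\tau$ is comparable
with $Y_\tau$, up to $O(\Theta)$.

\emph{The cubic remainder.} Let $\varpi=|\la q,x\ra|$ on $\cS$, $\varpi=|y|$ on the
intervals $I_\tau$, and $\varpi=0$ on $\cB$. Then $\int\varpi^2\dd t\le\cD$ and
$\|\varpi\|_\infty\le Cm^{2/3}$. Since $\kappa\eta=\la q,x\ra-\la q,z\ra$ on $\cS$,
Lemma \ref{apriori} gives
\begin{equation}
|\eta|+|x|\le C(m+\varpi)\quad\text{on }[0,T].\label{varpi}
\end{equation}
Hence $\int|x|^3\dd t\le Cm^3+Cm^{2/3}\cD$, and the last term is absorbed when $m_0$
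is small. This proves (\ref{exp}).

Finally, suppose that $|\eta_t|=a$ exceeds a large multiple of $m$. By (\ref{spike})
and (\ref{varpi}), $\varpi\ge ca$ on an interval of length $ca$. So $\cD\ge ca^3$,
which proves (\ref{sup}).\hfill$\Box$

\paragraph{Proof of Lemma \protect\ref{growth}.}
Suppose first that $0<N\le m_0$. Apply Lemma \ref{expansion} with $\eps=0$ and
$m=N$. With $e^2=\cD+\sum_{\mathrm{exits}}(\zeta_{\tau'}^2+P_\tau)$, it gives
\begin{equation}
F^\circ-J_0\ge ce^2-CN^3 .\label{g1}
\end{equation}
We claim that $N\le Ce$. Put $Z_t=\sup_{s\le t}|z_s|$, and follow the trajectory
forward in time, starting from $\eta_{0-}=0$.

On $\cS$ we have $|\eta|\le C(Z+\varpi)$. At an exit, the definition of $\zeta$ gives
$|\eta_{\tau'}|\le C(Z_\tau+e)$. On every $I_\tau$ we have
$|\eta|\le|\eta_{\tau'}|+\varpi$. By (\ref{ap2}), the variation of $\eta$ on $\cB'$
is at most $Ce$. At a switch,
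\[
|\alpha_\tau|\le C(Z_{\tau-r}+|\eta_{\tau-r}|+e),\qquad
\int_{O_\tau}\phi\,\dd\eta\le e^2+C\alpha_\tau^2,
\]
so the variation of $\eta$ on $O_\tau$ is at most $C(e+|\alpha_\tau|)$. Induction
over these finitely many pieces gives
\[
|\eta_t|\le C(Z_t+e+\varpi_t),\qquad0\le t\le T.
\]
Since $Z_t\le C\int_0^t|\eta|\,\dd s$, Gronwall's lemma yields $Z_T\le Ce$. Hence
$\|\eta\|_{L^2}\le Ce$, $|\alpha_\tau|\le Ce$ and $\int\phi\,\dd\eta\le Ce^2$, which
proves the claim. By (\ref{g1}), $F^\circ-J_0\ge cN^2$ for all sufficiently small
$N$.

It remains to show that $F^\circ\to J_0$ forces $N\to0$. Along a minimizing sequence
the masses $\xi_T$ are bounded, by (A1). So a subsequence of the measures $\dd\xi$
converges weakly on $[0,T]$ to an admissible one. In the class (R) the states then
converge uniformly. In the class (S) they are uniformly bounded, and they converge at
$T$ and at almost every time. In both cases the costs converge, so the limit is
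optimal. By (A2) it equals $\dd\bar\xi$. Weak convergence to $\dd\bar\xi$ implies
$N\to0$.\hfill$\Box$

\end{document}
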